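# Slow equilibrium flows in a congestion mean field game: sharp lower bounds for the best reply scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the relaxed best reply scheme reaches the equilibrium of the one-dimensional congestion game with quadratic cost and a Gaussian kernel of small width $\sigma$. The error is the Wasserstein distance $\mathbb W_1$, for the worst initial strategy. Consider any metric that controls a power of $\mathbb W_1$, and time steps small enough for the scheme to dissipate the potential of the game. We prove that the error at time $t$ is at least $(1-o(1))\pi\sigma/\sqrt{8\log t}$ as long as $\log(1/\sigma)\ll\log t\ll\sigma^{-2/3}$. The $\dot H^{-1}$ metric attains this bound, constant included. For this metric the range is also sharp: once $\log t$ exceeds a constant times $\sigma^{-2/3}$, the error lies between two fixed negative powers of $t$. In dimension two or more, under strong enough congestion, this polynomial regime never occurs.

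**Keywords:** equilibrium flows; mean field games; best reply; lower bounds.

## 1 Introduction

Fix $c_0>0$ and let $\rho_\sigma$ be the centered Gaussian density of variance $\sigma^2$. Let $\mathcal X$ be the set of probability laws on $Y=[-\ell,\ell]$, where $\ell=2/(c_0\sigma\sqrt{2\pi})$. The congestion game of Turinici [15, Section 3.2.1] has the cost
$$\mathcal C(\xi,m)=\int\frac{c_0x^2}{2}\,\xi(dx)+\iint\rho_\sigma(x-y)\,\xi(dx)\,m(dy).\tag{1}$$
Given a metric $d$ on $\mathcal X$, its equilibrium flows are the limits, as $\tau\to0$, of the relaxed best reply scheme
$$\xi_{t+\tau}\in\operatorname*{argmin}_{\xi\in\mathcal X}\ \frac{d(\xi,\xi_t)^2}{2\tau}+\mathcal C(\xi,\xi_t),\qquad t\in\tau\mathbb N.\tag{2}$$

For $d=\mathbb W_2$ and $c_0$ large, the flow converges exponentially fast to the equilibrium $\xi^\sigma$ [15, Corollary 1]. Remark 9 of [15] observes that this argument is lost when $\sigma\to0$. It proposes a metric of $\dot H^{-1}$ type instead, without giving a rate.

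Our goal is to find the best rate that a change of metric can give. Let $e(t)$ be the supremum of $\mathbb W_1(\xi_t,\xi^\sigma)$ over all solutions of (2). We work under two assumptions: $\tau$ is small enough for the scheme to dissipate the potential of the game, and $d$ controls a power of $\mathbb W_1$. Theorem 1 shows that, as $\sigma\to0$,
$$e(t)\ge(1-o(1))\frac{\pi\sigma}{\sqrt{8\log t}}\qquad\text{when }\log(1/\sigma)\ll\log t\ll\sigma^{-2/3}.\tag{3}$$

Theorem 2 shows that equality holds for the $\dot H^{-1}$ metric, which is thus asymptotically optimal in this range. It also shows that the exponent $2/3$ cannot be increased. For this metric, small $\sigma$ and $0<r\le\sigma/\log(1/\sigma)$, the time $T_\sigma(r)$ needed to reach accuracy $r$ satisfies
$$\log T_\sigma(r)\asymp\log\frac1r+\min\Big\{\frac{\sigma^2}{r^2},\ \sigma^{-2/3}\Big\}.\tag{4}$$

### 1.1 Motivation and literature review

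Best reply iterations for games of this type were studied by Blanchet and Carlier [3]. For gradient methods on measures, sharp polynomial rates for the *objective* are known in various settings [5, 11]. Here the objective is $O(1/t)$ in the $\dot H^{-1}$ metric, and the difficulty is the distance to the equilibrium.

Logarithmic rates are familiar in Gaussian deconvolution [6, 16], where the target is the least favorable one in a class. Our target is fixed by the game and is finitely supported. For such targets, Chebyshev systems give stability estimates whose constants depend on the number and position of the atoms [7, 13]. The main work below is to obtain, for the unknown atoms of $\xi^\sigma$, a constant of the optimal size $\exp(C\sigma^{-2/3})$.

The exponent $2/3$ comes from a static phenomenon. Abbott and Machta [1] predicted that the optimal input of the Gaussian channel with amplitude $A$ has about $A^{4/3}$ atoms. The lower bound was proved in [9] and the asymptotics in [8, 17]; see [18] for a family of problems that includes a Gaussian quadratic energy on an interval. Our Lemmas 2 and 4 are counterparts of the flatness and gap estimates in [9, Theorem 1] and [8, Lemma 3.1]. The test function in Lemma 4 appears in [8], which also uses a quadrature identity to limit the crowding of atoms. We claim no novelty for these ideas. The new results are the two stability estimates (Propositions 1 and 2) and the bounds on the scheme that follow from them. Deducing slow motion from a small energy excess is an idea of Bronsard and Kohn [4].

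## 2 Theoretical results

The notations are gathered in appendix A. The letters $c,C$ denote positive constants that depend only on $c_0$, and on $\varepsilon$ when such a parameter has been fixed. Throughout this section $\sigma$ is small.

### 2.1 Basic reminders and assumptions

Put $Q(\eta)=\iint\rho_\sigma(x-y)\eta(dx)\eta(dy)$ and $\mathcal E(\xi)=\int\frac{c_0x^2}2\xi(dx)+\frac12Q(\xi)$. Then
$$\mathcal E(\xi')-\mathcal E(\xi)=\mathcal C(\xi',\xi)-\mathcal C(\xi,\xi)+\tfrac12Q(\xi'-\xi).\tag{5}$$
The potential $\mathcal E$ is strictly convex. Its minimizer $\xi^\sigma$ is therefore the only equilibrium, and it is symmetric. We set
$$\mathcal G(\xi)=\mathcal E(\xi)-\mathcal E(\xi^\sigma),\qquad\mathcal W_\sigma(\delta)=\max\{\mathbb W_1(\xi,\xi^\sigma):\ \xi\in\mathcal X,\ \mathcal G(\xi)\le\delta\}.$$

We will use two assumptions.

$(\mathbf H_1)$ There is $C_L<\infty$ such that $Q(\xi-\xi')\le C_Ld(\xi,\xi')^2$ on $\mathcal X$, and $\tau\le1/(2C_L)$.

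$(\mathbf H_2)$ For a given $q\ge1$, $\ \mathbb W_1\le\sigma^{-q}d^{1/q}$ on $\mathcal X$.

The inequality on $Q$ is the case $z=x$ of assumption $(\mathbf A_8)$ in [15]. For small $\tau$, both assumptions hold for the distances $\mathbb W_p$, the total variation and the Hellinger distance. They also hold for the $\dot H^{-1}$ distance
$$d_{-1}(\xi,\xi')=\|F_\xi-F_{\xi'}\|_{L^2},$$
where $F_\xi$ is the distribution function. Here $C_L=\sigma^{-2}$ by Plancherel's identity, and $q=1$ by Cauchy–Schwarz.

**Lemma 1.** *Under $(\mathbf H_1)$, along any solution of (2), $\mathcal G(\xi_t)$ is nonincreasing and $d(\xi_t,\xi_0)^2\le4t\,\mathcal G(\xi_0)$.*

**Proof.** Compare $\xi_{t+\tau}$ with $\xi_t$ in (2) and use (5). This gives $\mathcal G(\xi_{t+\tau})+d(\xi_{t+\tau},\xi_t)^2/(4\tau)\le\mathcal G(\xi_t)$. Sum over the steps and apply Cauchy–Schwarz. ∎

### 2.2 The equilibrium for a narrow kernel

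We divide positions by $\sigma$ and multiply masses by $M=2/(c_0\sigma^3)$. Let $\mu$ be the image of $\xi^\sigma$ and $G=\rho_1$. The equilibrium condition says that, for some $\kappa>0$, the function
$$u(x)=G*\mu(x)+x^2-\kappa$$
is nonnegative on $Y/\sigma$ and vanishes on $S=\operatorname{supp}\mu$. Since $\kappa\le G*\mu(0)\le(\ell/\sigma)^2$, in fact $u\ge0$ on $\mathbb R$. Define
$$R=\sqrt{\kappa+1},\qquad K=R^{2/3},\qquad p(x)=R^2-x^2,\qquad\nu=\mu-p\,dx.$$
Then $u=G*\nu$ and $S\subset(-R,R)$.

On $S$ we have $G*\mu\le R^2$, so each unit interval has $\mu$-mass at most $CR^2$. Also $M=\int G*\mu\ge\int(\kappa-x^2)_+$. Hence $M\asymp R^3$ and $R\asymp1/\sigma$.

The function $u$ is entire, $u(R)\ge1$, and $|u|\le e^{CR^2}$ on the disc of radius $5R$. By Jensen's formula, $S$ is finite and $N=\#S\le CR^2$.

If $\mu'$ is the image of $\xi\in\mathcal X$, then $\mathbb W_1(\xi,\xi^\sigma)=\frac\sigma M\mathbb W_1(\mu',\mu)$ and
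$$\Gamma(\mu'):=\int u\,d\mu'+\tfrac12\|\mu'-\mu\|^2=M^2\sigma\,\mathcal G(\xi),\tag{6}$$
where $\|\eta\|^2=\iint G(x-y)\eta(dx)\eta(dy)$.

Let $\psi(s)=e^{s/2}/\cosh s$. Note that $\psi(s)\le2e^{-|s|/2}$.

**Lemma 2.** *For $|a|\le R$ and $1/R\le\alpha\le1$,*
$$\int\frac{u(x)p_+(x)}{\cosh(\alpha(x-a))}\,dx+\|\psi(\alpha(\cdot-a))\nu\|^2\le R^C\big(e^{-2/\alpha^2}+e^{-\alpha(R-|a|)}\big).$$

**Proof.** Put $\chi(x)=1/\cosh(\alpha(x-a))$ and $\nu_\pm=\psi(\pm\alpha(\cdot-a))\nu$. These measures have total variation at most $R^C$. We use the identity
$$\frac1{\cosh s}+\frac1{\cosh s'}=\big(\psi(s)\psi(s')+\psi(-s)\psi(-s')\big)\cosh\frac{s-s'}2 .$$
Since $u=G*\nu$ vanishes on $S$, it gives
$$\begin{aligned}-2\int\chi up\,dx=2\int\chi u\,d\nu&=\sum_\pm\iint\cosh\frac{\alpha(x-y)}2\,G(x-y)\,\nu_\pm(dx)\nu_\pm(dy)\\&=\frac{e^{\alpha^2/8}}{2\pi}\sum_\pm\int e^{-\omega^2/2}\cos\frac{\alpha\omega}2\,|\hat\nu_\pm(\omega)|^2d\omega.\end{aligned}$$
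The cosine exceeds $1/2$ for $|\omega|\le2/\alpha$. The last expression is therefore at least $\frac12\|\nu_+\|^2-R^Ce^{-2/\alpha^2}$. Finally, $u\le M+x^2$ gives $\int\chi up_-\,dx\le R^Ce^{-\alpha(R-|a|)}$. ∎

**Lemma 3.** *Fix $0<\varepsilon<1/4$, let $\alpha=R^{-1/3}$ and*
$$\theta(x)=\frac{\alpha}{\int\psi}\int_{|a|\le(1-2\varepsilon)R}\psi(\alpha(x-a))\,da.$$
*Then $0\le\theta\le1$ and:*

1. *$\theta(x)\le Ce^{-\alpha(|x|-(1-2\varepsilon)R)/2}$, and $\int(1-\theta)d\mu\le C_1\varepsilon M$ with $C_1$ independent of $\varepsilon$;*
2. *$\|\theta\nu\|\le e^{-cK}$ and $\theta up_+\le e^{-cK}$;*
3. *$\|(\theta p)'\|_{L^1}\le C\alpha R^3$ and $|\widehat{\theta p}(\omega)|\le R^Ce^{-|\omega|/\alpha}$.*

**Proof.** The decay of $\psi$ gives the bound on $\theta$, and also $1-\theta\le e^{-cK}$ for $|x|\le(1-3\varepsilon)R$. The rest of $[-R,R]$ has $\mu$-mass $O(\varepsilon R^3)$. This proves item 1.

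For $|a|\le(1-\varepsilon)R$, the right-hand side in Lemma 2 is at most $e^{-cK}$. Integrating in $a$ bounds $\|\theta\nu\|$. Covering $\{|x|\le(1-\varepsilon)R\}$ by unit intervals, and using item 1 elsewhere, gives $\int\theta up_+\le e^{-cK}$. The integrand is nonnegative and $R^C$-Lipschitz, so item 2 follows with a smaller $c$.

For item 3, use $|\theta'|\le\frac32\alpha\theta$ for the first bound. For the second, use $|\psi(s+iy)|\le\psi(s)/\cos1$ for $|y|\le1$ and shift the contour by $1/\alpha$. ∎

Let $J=[-R-1,R+1]$. We call the components of $J\setminus S$ the gaps.

**Lemma 4.** *The squared lengths of the gaps have sum at most $CK$.*

**Proof.** Fix a nonzero Schwartz function $\phi_0\ge0$ with spectrum in $[-1,1]$. Fix $L$ so large that $\phi(s)=(L^2-s^2)\phi_0(s)$ has positive integral.

Take a point $a$ of depth $z=R-|a|\ge R^{1/3}$, and let $\alpha=z^{-1/3}$. By Lemma 2 and (14),
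$$\Big|\int\phi\Big(\frac{x-a}\alpha\Big)\psi(\alpha(x-a))\,\nu(dx)\Big|\le R^Ce^{1/(4\alpha^2)}e^{-1/(2\alpha^2)}\le1.$$
We have $p(a)\ge Rz$ and $|p(a+\alpha s)-p(a)|\le2R|s|+s^2$. So the same integral against $p\,dx$ equals $\alpha p(a)(\int\phi+o(1))$, which tends to infinity uniformly in $a$. The integral against $\mu$ is thus positive, and $S$ has a point within $Lz^{-1/3}$ of $a$.

Apply this on both sides of a point of depth $z\ge2R^{1/3}$. A gap containing such a point has length at most $8Lz^{-1/3}$. These gaps contribute at most $C\int_0^Rz^{-1/3}dz\le CK$. The other gaps lie in two intervals of length $2R^{1/3}+1$ and also contribute at most $CK$. ∎

### 2.3 Stability of the equilibrium: logarithmic regime

**Proposition 1.** *For each $\varepsilon>0$ there is $C_*=C_*(c_0,\varepsilon)$ such that, if $\sigma\le1/C_*$ and $C_*\log(1/\sigma)\le\log(1/\delta)\le\sigma^{-2/3}/C_*$, then*
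$$1-\varepsilon\le\mathcal W_\sigma(\delta)\,\frac{\sqrt{8\log(1/\delta)}}{\pi\sigma}\le1+\varepsilon.$$

**Proof.** It suffices to obtain $1\pm O(\varepsilon)$ for small $\varepsilon$. Let $\theta,\alpha$ be as in Lemma 3. We use a frequency $k$ given by
$$k^2=2\log(1/\delta)\pm C'\log R,$$
with the sign $+$ for the lower bound and $-$ for the upper bound. We first choose $C'$ large, then $C_*$ large. Thus $k=(1+O(\varepsilon))\sqrt{2\log(1/\delta)}$, and $k^2/K$ is as small as we wish.

**Lower bound.** Let $\lambda=2\pi/k$, $\Lambda=y+\lambda\mathbb Z$ and $\varphi=\operatorname{dist}(\cdot,\Lambda)$. By averaging over $y$, we can choose $y$ so that
$$\int\theta\varphi\,d\mu\ge\frac\lambda4\int\theta\,d\mu\ge(1-C_1\varepsilon)\frac{\pi M}{2k}.\tag{7}$$
Let $\Pi=\lambda\sum_{x\in\Lambda}\delta_x$ and $\tilde\mu=(1-\theta)\mu+\theta p_+\Pi$. This is a positive measure on $[-R,R]$, and
$$\tilde\mu-\mu=-\theta\nu+\theta p\,(\Pi-dx)+\theta p_-\Pi.$$
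The first and last terms have norm at most $e^{-cK}$ by Lemma 3. By Poisson's formula and $1/\alpha\ge k$, the middle term has norm at most
$$R^C\sum_{n\ge1}\Big(\int e^{-\omega^2/2-2k|\omega-nk|}d\omega\Big)^{1/2}\le R^Ce^{-k^2/4}.$$
Here we used $\omega^2/2\ge k\omega-k^2/2\ge(n-\frac12)k^2-k|\omega-nk|$. Hence $\|\tilde\mu-\mu\|\le R^Ce^{-k^2/4}$. Lemma 3 also gives $\int u\,d\tilde\mu\le e^{-cK}$.

To correct the mass, test $\tilde\mu-\mu$ against $G*\mathbf 1_{[-2R,2R]}$. This function has $\mathcal H$-norm at most $4R$ and is within $e^{-R^2/2}$ of $1$ on $[-R,R]$. It follows that $|\tilde\mu(\mathbb R)-M|\le R^Ce^{-k^2/4}$.

The multiple $\mu'$ of $\tilde\mu$ with mass $M$ then satisfies $\Gamma(\mu')\le R^Ce^{-k^2/2}\le\delta$. By (6), the corresponding strategy has $\mathcal G\le\delta$. Since $\varphi$ is $1$-Lipschitz and vanishes on $\Lambda$,
$$\mathbb W_1(\mu',\mu)\ge\int\varphi\,d(\mu-\mu')\ge\int\theta\varphi\,d\mu-1.$$
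We conclude by (7).

**Upper bound.** Let $\Gamma(\mu')\le\gamma=M^2\sigma\delta$, $\eta=\mu'-\mu$ and $F(x)=\eta((-\infty,x])$. Then $\mathbb W_1(\mu',\mu)=\|F\|_{L^1}$.

A theorem of Sz.-Nagy [14] states that the infimum of $\|\zeta\|_{L^1}$, over the functions with $\hat\zeta(\omega)=1/(i\omega)$ for $|\omega|\ge1$, is $\pi/2$. Fix such a $\zeta$ with norm at most $\pi/2+\varepsilon$. We may take it real and odd. Write $\zeta_k(x)=\zeta(kx)$.

The Fourier transform of $F-\zeta_k*\eta$ vanishes outside $[-k,k]$ and is bounded by $C|\hat\eta(\omega)/\omega|$. Moreover,
$$|\hat\eta(\omega)|\le R^C|\omega|,\qquad\int_{-k}^k|\hat\eta|^2\le4\pi e^{k^2/2}\gamma.$$
Use the first bound for $|\omega|$ below a large negative power of $R$, and the second elsewhere. For $C'$ large we get $\|F-\zeta_k*\eta\|_\infty\le1$. Also $\int_{|x|>2R}|F|=\int(|x|-2R)_+d\mu'\le\int u\,d\mu'\le1$. Thus
$$\mathbb W_1(\mu',\mu)\le1+4R+\Big(\frac\pi2+\varepsilon\Big)\frac Mk+\int_{-2R}^{2R}|\zeta_k*\mu|.\tag{8}$$

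It remains to bound the last term. Choose an odd Schwartz function $\phi$, with spectrum in some $[-L,L]$, such that $\|\zeta-\phi\|_{L^1}\le\varepsilon$. Replacing $\zeta_k$ by $\phi_k=\phi(k\,\cdot)$ costs at most $\varepsilon M/k$. Split $\mu=\theta\nu+\theta p\,dx+(1-\theta)\mu$. By Lemma 3, (14) and $\int\phi=0$,
$$\|\phi_k*(\theta\nu)\|_\infty\le Ce^{L^2k^2/4-cK}\le1,\qquad\|\phi_k*(\theta p)\|_{L^1}\le\frac{C\alpha R^3}{k^2},\qquad\|\phi_k*((1-\theta)\mu)\|_{L^1}\le\frac{3C_1\varepsilon M}k.$$
So (8) is at most $(1+O(\varepsilon))\pi M/(2k)$. ∎

### 2.4 Stability of the equilibrium: Hölder regime

In this subsection, $f\lesssim g$ means $f\le e^{CK}g$, and $f\approx g$ means that both $f\lesssim g$ and $g\lesssim f$ hold. Fixed powers of $R$, and the number $N$, are absorbed by this notation. We use the objects $\Omega_A$, $\mathsf D$, $P_A$ and $V_A$ of appendix A.1.

Let $X$ be the list in which each point of $S$ appears twice. A *neighbor* is a list of points of $J$ obtained from $X$ by at most ten insertions or deletions. The function
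$$h(x)=\big(\mathsf D(X+x)/\mathsf D(X)\big)^{1/2}$$
is positive and even. The next lemma shows that all the interpolation functions we need have this single profile.

**Lemma 5.** *Let $A,B$ be neighbors with $\#B=\#A+1$.*

1. *There is $f_{A,B}\in V_B$ with $\|f_{A,B}\|_{\mathcal H}\le1$ such that $f_{A,B}/P_A$ is smooth and positive on $\mathbb R$, and $f_{A,B}/P_A\approx h$ on $J$. In particular, $|P_A|h\lesssim1$ on $J$.*
2. *If $\phi\in\mathcal H$ vanishes on $A$, with multiplicities, then $|\phi|\lesssim\|\phi\|_{\mathcal H}|P_A|h$ on $J$.*

**Proof.** Item 2 of Lemma 6, applied at most ten times, gives $\mathsf D(A+x)/\mathsf D(A)\approx h(x)^2$ for $x\in J$.

Write $X=(x_1\le\dots\le x_{2N})$, and extend this sequence on each side by the endpoints of $J$. After sorting, the $i$-th points of $A+x$ and of $B$ both lie in $[x_{i-11},x_{i+11}]$. By Lemma 4, the squared Euclidean distance between these two lists is at most $CK$. Item 1 of Lemma 6 gives
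$$\mathsf D(A+x,B)^2\approx\mathsf D(A+x)\,\mathsf D(B).$$

The linear form $\phi\mapsto\langle\Omega_A\wedge\phi,\Omega_B\rangle/(\|\Omega_A\|\|\Omega_B\|)$ has norm at most $1$ and vanishes on $V_B^\perp$. Let $f_{A,B}\in V_B$ represent it. Taking $\phi=G_x$ gives
$$f_{A,B}(x)=P_A(x)\frac{\mathsf D(A+x,B)}{\sqrt{\mathsf D(A)\mathsf D(B)}},$$
and item 1 follows.

In item 2, $\phi$ is orthogonal to $V_A$. Hence $|\phi(x)|\le\|\phi\|_{\mathcal H}\operatorname{dist}(G_x,V_A)$, and this distance equals $|P_A(x)|\sqrt{\mathsf D(A+x)/\mathsf D(A)}$. ∎

When $B$ does not matter, we take $B=A+\{0\}$ and write $f_A$.

**Proposition 2.** *For small $\sigma$ and all $\delta>0$, $\ \mathcal W_\sigma(\delta)\le e^{C\sigma^{-2/3}}\delta^{1/8}$.*

**Proof.** **Step 1: the edge.** The function $\phi(x)=u(x)e^{-(x-R)^2/4}$ vanishes on $X$. It satisfies $|\hat\phi(\omega)|\le R^Ce^{-\omega^2/3}$, so $\|\phi\|_{\mathcal H}\le R^C$. On $[R,R+1]$ we have $\phi\ge e^{-1/4}$. By Lemma 5,
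$$P_Xh\gtrsim1\quad\text{on }[R,R+1].\tag{9}$$

**Step 2: the atoms.** Since $u=u'=0$ on $S$, every $f\in V_X$ satisfies
$$\int f\,d\mu=\int fp\,dx.\tag{10}$$
Let $s\in S\setminus\{0\}$ and $P_s(x)=P_X(x)/(x^2-s^2)^2$. Take
$$A=X-\{s,s,-s,-s\}+\{R,-R\},\qquad B=X-\{s\},\qquad f=-f_{A,B}\in V_X.$$
Then $f$ is $pP_s$ times a positive function, so $fp\ge0$ on $\mathbb R$. By (9), the right-hand side of (10) is $\gtrsim\int_R^{R+1}p^2P_sh\gtrsim1$. On the left only $\pm s$ contribute, and by symmetry their contribution is $\lesssim P_s(s)h(s)$. Thus
$$P_s(s)h(s)\gtrsim1.\tag{11}$$
For $r\in S\setminus\{\pm s\}$, Lemma 5 applied to $X-\{s,s,-s,-s,r,r\}$ gives $P_s(s)h(s)/(s-r)^2\lesssim1$. Therefore $|s-r|\gtrsim1$.

Let $b=\min_{s\in S}|s|$, $Z=\{b,-b\}$ and $S'=S\setminus Z$. Let $X'$ be the list with each point of $S'$ twice. We have shown that $\operatorname{dist}(S',Z)\gtrsim1$, so $|s|\gtrsim1$ on $S'$. Then (11) gives
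$$P_{X-\{s,s\}}(s)h(s)\gtrsim1,\qquad P_{X'-\{s,s\}}(s)h(s)\gtrsim1\qquad(s\in S').\tag{12}$$

**Step 3: between the atoms.** Let $w=P_{X'}h$. For $s\in S'$, put $\phi_s=f_{X'-\{s,s\}}$ and $\tilde\phi_s=f_{X'-\{s\}}$. Both have double zeros at the other points of $S'$, and both have bounded derivatives. By (12),
$$\phi_s(s)\gtrsim1,\qquad\tilde\phi_s(s)=0,\qquad\tilde\phi_s'(s)\gtrsim1.$$
Given $x\in J\setminus S'$, we can therefore find coefficients with $|\lambda_s|+|\tilde\lambda_s|\lesssim1$ such that
$$G_x-\sum_{s\in S'}(\lambda_s\phi_s+\tilde\lambda_s\tilde\phi_s)$$
vanishes on $X'$. This function has norm $\lesssim1$. Evaluating it at $x$ and using both items of Lemma 5, we find
$$G(0)\lesssim w(x)\Big(1+\sum_{s\in S'}\big(|x-s|^{-2}+|x-s|^{-1}\big)\Big).$$
Hence $w(x)\gtrsim\operatorname{dist}(x,S')^2$ on $J$. Since $\operatorname{dist}(S',Z)\gtrsim1$ and $\#Z\le2$, we obtain
$$f_X(x)\approx w(x)\prod_{r\in Z}(x-r)^2\gtrsim\operatorname{dist}(x,S)^4\qquad(x\in J).\tag{13}$$

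**Step 4: conclusion.** Let $\Gamma(\mu')\le\gamma$. By (6), it suffices to prove $\mathbb W_1(\mu',\mu)\lesssim\gamma^{1/8}$. We may assume $\gamma\le1$, because $\mathbb W_1(\mu',\mu)\le R^C$ in any case.

The function $f_X$ is nonnegative on $\mathbb R$ and vanishes on $S$. By (14), $\int f_X\,d\mu'\le\sqrt{2\gamma}$. Outside $J$ we have $\operatorname{dist}(x,S)\le|x|\le u(x)$. Let $\mu''$ be the image of $\mu'$ under a nearest point map onto $S$. By (13) and Hölder's inequality,
$$\mathbb W_1(\mu',\mu'')\le\int\operatorname{dist}(x,S)\,\mu'(dx)\lesssim\gamma^{1/8}.$$

Put $\eta=\mu''-\mu$. Every $f$ in the unit ball of $\mathcal H$ is $C$-Lipschitz, so
$$\Big|\int f\,d\eta\Big|\le\sqrt{2\gamma}+C\,\mathbb W_1(\mu',\mu'')\lesssim\gamma^{1/8}.$$
For $s\in S'$, the choice $f=f_{X-\{s,s\}}$ and (12) give $|\eta(\{s\})|\lesssim\gamma^{1/8}$. If $b>0$, the function $f_{X'+\{-b\}}$ vanishes on $S\setminus\{b\}$, and its value at $b$ is $\approx b\,w(b)\gtrsim b$. Hence $b\,|\eta(\{b\})|\lesssim\gamma^{1/8}$. Finally, $\eta$ has zero mass, so
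$$\mathbb W_1(\mu'',\mu)\le\sum_{s\in S}|s+b|\,|\eta(\{s\})|\lesssim\gamma^{1/8}.\qquad∎$$

### 2.5 Convergence of the scheme: general metric

**Theorem 1.** *Let $0<\varepsilon<1$ and $q\ge1$. There is $C_*=C_*(c_0,\varepsilon,q)$ with the following property. If $\sigma\le1/C_*$ and*
$$\sigma^{-C_*}\le T\le\exp(\sigma^{-2/3}/C_*),$$
*then there is $\bar\xi\in\mathcal X$ such that, for all $d,\tau$ satisfying $(\mathbf H_1)$ and $(\mathbf H_2)$, every solution of (2) starting from $\bar\xi$ satisfies*
$$\mathbb W_1(\xi_t,\xi^\sigma)\ge(1-\varepsilon)\frac{\pi\sigma}{\sqrt{8\log T}}\qquad\text{for all }t\in\tau\mathbb N,\ t\le T.$$

**Proof.** Proposition 1, with $\delta=T^{-1-\varepsilon}$, gives $\bar\xi$ such that
$$\mathcal G(\bar\xi)\le T^{-1-\varepsilon},\qquad\mathbb W_1(\bar\xi,\xi^\sigma)\ge(1-2\varepsilon)\frac{\pi\sigma}{\sqrt{8\log T}}.$$
By Lemma 1 and $(\mathbf H_2)$, for $t\le T$ and $C_*$ large,
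$$\mathbb W_1(\xi_t,\bar\xi)\le\sigma^{-q}(4T^{-\varepsilon})^{1/(2q)}\le\sigma^2.$$
This is negligible, because $\sigma/\sqrt{\log T}\ge\sigma^{4/3}$. It remains to rename $\varepsilon$. ∎

**Remark 1.** The strategy $\bar\xi$ depends neither on $d$ nor on $\tau$. The bound therefore passes to the equilibrium flows obtained from (2) as $\tau\to0$.

**Remark 2.** The exponential convergence in [15, Theorem 2, item 4] requires $\lambda$-convexity with $\lambda>0$, which forces best replies to be unique. Each point in the support of $\xi^\sigma$ is a best reply to $\xi^\sigma$. So that result can apply, in any metric, only if $\xi^\sigma=\delta_0$, and this requires $c_0\sigma^3\sqrt{2\pi}\ge1$.

### 2.6 Convergence of the scheme: the $\dot H^{-1}$ metric

**Theorem 2.** *Let $d=d_{-1}$ and $0<\tau\le\sigma^2/2$, and consider times $t\in\tau\mathbb N$.*

1. *For each $\varepsilon>0$ there is $C_*=C_*(c_0,\varepsilon)$ such that, if $\sigma\le1/C_*$ and $\sigma^{-C_*}\le T\le\exp(\sigma^{-2/3}/C_*)$, then*
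$$e(t)\le(1+\varepsilon)\frac{\pi\sigma}{\sqrt{8\log T}}\qquad\text{for all }t\ge T.$$
2. *For small $\sigma$ and $t\ge\exp(C\sigma^{-2/3})$, $\ e(t)\le t^{-1/9}$.*
3. *For small $\sigma$ and $t\ge1$, $\ e(t)\ge c\sigma^4/t$.*

**Proof.** *Items 1 and 2.* We use the usual argument for projected gradient methods [2]. The metric is Hilbertian and $\mathcal C(\cdot,\xi_t)$ is affine, so
$$\mathcal C(\xi_{t+\tau},\xi_t)-\mathcal C(\xi^\sigma,\xi_t)\le\frac{d(\xi_t,\xi^\sigma)^2-d(\xi_{t+\tau},\xi^\sigma)^2-d(\xi_{t+\tau},\xi_t)^2}{2\tau}.$$
With (5) and $(\mathbf H_1)$, this gives
$$2\tau\,\mathcal G(\xi_{t+\tau})\le d(\xi_t,\xi^\sigma)^2-d(\xi_{t+\tau},\xi^\sigma)^2.$$
Sum over the steps, using that $\mathcal G(\xi_t)$ is nonincreasing and $d^2\le2\ell$. We get $\mathcal G(\xi_t)\le\ell/t$, hence $e(t)\le\mathcal W_\sigma(\ell/t)$. Since $\mathcal W_\sigma$ is nondecreasing, items 1 and 2 follow from Propositions 1 and 2.

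*Item 3.* Let $\bar N=C\sigma^{-2}\ge N$, and let $\xi_0$ be the translate of $\xi^\sigma$ by $r=1/(8c_0\bar Nt)$. It belongs to $\mathcal X$. Since $\xi^\sigma$ is centered and $Q$ is translation invariant, $\mathcal G(\xi_0)=c_0r^2/2$.

If $m_j$ are the weights of $\xi^\sigma$, then $d(\xi_0,\xi^\sigma)^2\ge r\sum m_j^2\ge r/\bar N$. Lemma 1 gives $d(\xi_t,\xi_0)^2\le2c_0tr^2=r/(4\bar N)$. Since $\mathbb W_1\ge d_{-1}^2$, we conclude that
$$\mathbb W_1(\xi_t,\xi^\sigma)\ge\frac r{4\bar N}\ge\frac{c\sigma^4}t.\qquad∎$$

**Remark 3.** We do not determine the constant in front of $\sigma^{-2/3}$ at which the regime changes, and we do not claim that the exponent $1/9$ is optimal. The lower bounds concern the worst initial strategy. They say nothing about steps larger than those allowed by $(\mathbf H_1)$.

## 3 Applications

### 3.1 The time needed to reach a given accuracy

Let $T_\sigma(r)$ be the infimum of the $T\ge0$ such that $e(t)\le r$ for all $t\in\tau\mathbb N$ with $t\ge T$.

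**Corollary 1.** *For $d=d_{-1}$, $\tau\le\sigma^2/2$, small $\sigma$ and $0<r\le\sigma/\log(1/\sigma)$, relation (4) holds with constants depending only on $c_0$.*

**Proof.** Let $m=\min\{\sigma^2/r^2,\sigma^{-2/3}\}$, so that $m\ge\log^2(1/\sigma)$.

Theorem 1, with $\log T=cm$, gives $\log T_\sigma(r)\ge cm$. This also dominates $\log(1/r)$ when $r\ge\sigma^9$. When $r<\sigma^9$, item 3 of Theorem 2 gives $T_\sigma(r)\ge r^{-1/2}$.

For the upper bound, if $r/\sigma^{4/3}$ exceeds a large constant, use item 1 of Theorem 2 with $\log T=C\sigma^2/r^2$. Otherwise $m\asymp\sigma^{-2/3}$, and item 2 applies. ∎

### 3.2 Congestion in several dimensions

The final polynomial regime is specific to the line. Consider (1) on a closed ball of $\mathbb R^n$ centered at $0$, with $|x|^2$ in place of $x^2$ and the isotropic Gaussian kernel.

**Proposition 3.** *Let $n\ge2$ and fix $\sigma$ with $c_0\sigma^2<\rho_\sigma(0)$. Assume $(\mathbf H_1)$ and $(\mathbf H_2)$. There is $c>0$ such that, for all large $T$, some initial strategy has the following property: every solution of (2) starting from it satisfies*
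$$\mathbb W_1(\xi_t,\xi^\sigma)\ge c\,\frac{\log\log T}{\log T}\qquad\text{for all }t\in\tau\mathbb N,\ t\le T.$$

**Proof.** Here the constants may depend on all the data. By uniqueness, $\xi^\sigma$ is rotation invariant. It is not $\delta_0$, because $c_0|x|^2/2+\rho_\sigma(x)$ has a strict local maximum at $0$.

Write $x_1+ix_2=re^{i\vartheta}$. For an integer $m\ge1$, put $g=\mathbf 1_{r>0}\cos m\vartheta$ and $\bar\xi=(1+g)\xi^\sigma$. Since $\bar\xi\ll\xi^\sigma$, (5) gives $\mathcal G(\bar\xi)=\frac12Q(g\xi^\sigma)$.

Expand the factor $e^{x\cdot y/\sigma^2}$ of the kernel in a power series. The terms of degree less than $m$ integrate to zero, so $\mathcal G(\bar\xi)\le C^m/m!$. On the other hand, $r\cos m\vartheta$ is $m$-Lipschitz, so
$$\mathbb W_1(\bar\xi,\xi^\sigma)\ge\frac1{2m}\int r\,d\xi^\sigma\ge\frac cm.$$
Take $m=\lceil3\log T/\log\log T\rceil$. Then $\mathcal G(\bar\xi)\le T^{-2}$, and Lemma 1 gives $\mathbb W_1(\xi_t,\bar\xi)\le CT^{-1/(2q)}$ for $t\le T$. ∎

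## A Notations

For positive measures of equal mass, $\mathbb W_1(\mu,\mu')$ is the supremum of $\int f\,d(\mu-\mu')$ over $1$-Lipschitz functions $f$. We write $\hat f(\omega)=\int e^{-i\omega x}f(x)\,dx$ and $p_\pm=\max(\pm p,0)$.

The real Hilbert space $\mathcal H$ has norm $\|f\|_{\mathcal H}^2=\frac1{2\pi}\int e^{\omega^2/2}|\hat f|^2d\omega$. With $G_x=G(\cdot-x)$, we have $f(x)=\langle f,G_x\rangle$. Since $\|\eta\|^2=\frac1{2\pi}\int e^{-\omega^2/2}|\hat\eta|^2d\omega$, Cauchy–Schwarz gives
$$\Big|\int f\,d\eta\Big|\le\|f\|_{\mathcal H}\|\eta\|,\qquad\|f\|_\infty+\|f'\|_\infty\le C\|f\|_{\mathcal H}.\tag{14}$$

### A.1 Gaussian determinants

Lists of real numbers are counted with multiplicity, and $+$ and $-$ denote insertion and deletion. For $A=(a_1,\dots,a_n)$, put $P_A(x)=\prod(x-a_i)$ and
$$\Omega_A=\frac{G_{a_1}\wedge\dots\wedge G_{a_n}}{\prod_{i<j}(a_j-a_i)}\in{\textstyle\bigwedge^n}\mathcal H.$$
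This is the exterior product of the successive divided differences of $a\mapsto G_a$. It is symmetric in the $a_i$ and extends smoothly to repeated points. Let $V_A$ be the span of these divided differences. It is also the span of the $\partial_a^jG_a$ with $j$ less than the multiplicity of $a$ in $A$. Note that $\Omega_A\wedge G_x=P_A(x)\Omega_{A+x}$.

For lists of equal length, set $\mathsf D(A,B)=\langle\Omega_A,\Omega_B\rangle$ and $\mathsf D(A)=\mathsf D(A,A)$. For distinct points, $\mathsf D(A,B)$ is $\det[G(a_i-b_j)]$ divided by the two Vandermonde products. The Harish-Chandra–Itzykson–Zuber formula [10, 12] states that
$$\mathsf D(A,B)=\gamma_n\,e^{-\frac12\sum(a_i^2+b_i^2)}\int_{U(n)}\exp\Big(\sum_{i,j}a_ib_j|U_{ij}|^2\Big)dU,\tag{15}$$
where $\gamma_n>0$ and $dU$ is the Haar probability. Thus $\mathsf D>0$. When all points lie in $J$, each first partial derivative of $\log\mathsf D$ is bounded in absolute value by the length $|J|$.

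**Lemma 6.**

1. *For lists of equal length,*
$$e^{-\sum(a_i-b_i)^2}\le\frac{\mathsf D(A,B)^2}{\mathsf D(A)\mathsf D(B)}\le1.$$
2. *For a list $A$ of $n$ points of $J$, and $x,y\in J$,*
$$\frac c{(n+1)|J|^4}\le\frac{\mathsf D(A+x+y)\,\mathsf D(A)}{\mathsf D(A+x)\,\mathsf D(A+y)}\le1.$$

**Proof.** The Desnanot–Jacobi identity, divided by the Vandermonde products, reads
$$\begin{aligned}&\mathsf D(A+x,B+x')\,\mathsf D(A+y,B+y')-\mathsf D(A+x,B+y')\,\mathsf D(A+y,B+x')\\&\qquad=(y-x)(y'-x')\,\mathsf D(A,B)\,\mathsf D(A+x+y,B+x'+y').\end{aligned}\tag{16}$$
Letting $y\to x$ and $y'\to x'$ gives
$$\partial_x\partial_{x'}\log\mathsf D(A+x,B+x')=\frac{\mathsf D(A,B)\,\mathsf D(A+x+x,B+x'+x')}{\mathsf D(A+x,B+x')^2}>0.\tag{17}$$
So the matrix $\mathsf T(A,B)=(\partial_{a_i}\partial_{b_j}\log\mathsf D(A,B))$ has positive entries. By (15), translating $B$ by $s$ changes $\log\mathsf D$ by $s\sum a_i$ plus a term independent of $A$. Hence the rows of $\mathsf T$ sum to $1$, and likewise its columns. The matrix is doubly stochastic and has operator norm at most $1$.

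*Item 1.* The upper bound is Cauchy–Schwarz. Let $v=(b_i-a_i)_i$ and $A_s=(a_i+sv_i)_i$. Then
$$\log\frac{\mathsf D(A)\mathsf D(B)}{\mathsf D(A,B)^2}=\int_0^1\!\!\int_0^1\langle v,\mathsf T(A_s,A_{s'})v\rangle\,ds\,ds'\le|v|^2,$$
which is the lower bound. The left-hand side is nonnegative, so letting $v\to0$ also shows that the symmetric matrix $\mathsf T(A,A)$ is positive semidefinite. It fixes the vector $(1,\dots,1)$. Its diagonal entries are therefore at least $1/\#A$.

*Item 2.* By continuity we may assume $x<y$. Put $g(s,s')=\partial_s\partial_{s'}\log\mathsf D(A+s,A+s')$ and $\beta=\int_x^y\int_x^yg$. By (16), the ratio in the statement equals
$$\frac{1-e^{-\beta}}{(y-x)^2}.$$
Since $0<g\le1$, it is at most $1$.

We have just seen that $g(s,s)\ge1/(n+1)$. By (17), $\log g$ is $4|J|$-Lipschitz in $s'$. Hence $g(s,s')\ge e^{-4}/(n+1)$ for $|s-s'|\le1/|J|$, and
$$\beta\ge\frac{e^{-4}}{n+1}\min\Big\{y-x,\frac1{|J|}\Big\}^2\ge\frac{e^{-4}(y-x)^2}{(n+1)|J|^4}.$$
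The last quantity is at most $1$, so $1-e^{-\beta}$ is at least half of it. ∎
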